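# Inverse queries save at most a factor √d in estimating smooth features of a unitary

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much inverse queries can help in estimating smooth features of an unknown $d$-dimensional unitary $U$ at high precision. For any $m$ features, forbidding $U^\dagger$ raises the query complexity by a factor $O(\sqrt{\min\{m,d\}})$. If a fraction $\theta$ of the queries may be inverses, the factor is also $O(1/\sqrt\theta)$. Estimating one column of $U$, the problem studied by Chen (2025), is extremal for every $\theta$. For equally weighted features the factor is $O(\min\{\sqrt m,d/\sqrt m\})$, so the benefit of inverses peaks at state estimation. The proofs rest on a formula for the complexity of an arbitrary feature map, which involves the SLD metric when inverses are free and the RLD metric when they are forbidden. For a function of the prepared state, these complexities are the Schatten $1$-norm and the Schatten $2/3$-quasi-norm of the Jacobian.

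## 1 Introduction

Suppose we want to know only some features of an unknown $d$-dimensional unitary $U$. How many queries do we save if we may apply $U^\dagger$ as well as $U$?

For the whole unitary, the saving is at most a constant factor [HKOT23]. For the state $U|d\rangle$, error $\varepsilon$ takes $\widetilde\Theta(d/\varepsilon)$ queries with inverses [vACGN23], and Chen [Che25] showed that $O(d^{3/2}/\varepsilon)$ forward queries suffice. Chen suggested that the benefit of inverses might grow steadily as fewer features are requested, and left a general explanation open.

Simulating the missing queries one at a time does not explain the factor $\sqrt d$. An inverse costs $\Theta(d^2)$ forward queries [CML+24, OYM24, CYZ25], and the standard simulation of a complex conjugate uses $d-1$ [MSM19]. We therefore ask: *is the factor $\sqrt d$ special to states, and for which features do inverses help most?*

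### 1.1 Our results

**Problem 1.1 (Feature estimation).** Let $f$ be a nonconstant smooth map from the unitary group $\mathbb U_d$, $d\ge2$, to a Euclidean space, with $f(e^{i\varphi}U)=f(U)$. Let $\theta\in[0,1/2]$. Using at most $\lceil(1-\theta)n\rceil$ queries to $U$ and at most $\lceil\theta n\rceil$ queries to $U^\dagger$, output $\widehat f$ so as to minimize $\sup_U(\mathbf E|\widehat f-f(U)|^2)^{1/2}$.

Queries may be controlled, may come in any fixed order, and may be interleaved with arbitrary operations on any workspace. Let $\mathrm{err}_{n,\theta}(f)$ be the optimal error, and put
$$Q_\theta(f)=\lim_{n\to\infty}n\cdot\mathrm{err}_{n,\theta}(f).$$
Lemma 3.2 shows that this limit exists and is approached once $n$ exceeds a polynomial in $d$ and the relative curvature of $f$. In that regime, error $\varepsilon$ takes $\Theta(Q_\theta(f)/\varepsilon)$ queries. The inverse-free model is $\theta=0$. Unrestricted access is $\theta=1/2$, up to a factor of two.

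For Hermitian $H$, let $df_U(H)=\frac{d}{dt}f(Ue^{itH})|_{t=0}$. Choose an orthonormal basis $e_1,\dots,e_m$ of the range of $df_U$, and define Hermitian matrices $A_a$ by
$$\langle e_a,df_U(H)\rangle=\operatorname{tr}(A_aH).$$
They are linearly independent and traceless. We call $A=A^U=(A_1,\dots,A_m)$ the *gradient* at $U$, and write $A(x)=\sum_ax_aA_a$. The *number of features* of $f$ is the largest rank of $df_U$. Throughout, $c$ and $C$ denote positive absolute constants.

**Theorem 1.2.** If $f$ has $m$ features, then for every $\theta\in[0,1/2]$,
$$Q_{1/2}(f)\le Q_\theta(f)\le \frac{C\,Q_{1/2}(f)}{\sqrt{\theta+1/\min\{m,d\}}}.$$
In particular, $Q_0(f)\le C\sqrt d\,Q_{1/2}(f)$ for every $f$. If $m=1$, then $Q_0(f)=Q_{1/2}(f)$.

Call $f$ *equally weighted* if, at every $U$, the map $df_U$ has exactly $m$ nonzero singular values and they are all equal.

**Theorem 1.3.** If $f$ is equally weighted, then $Q_0(f)\le C(d/\sqrt m)\,Q_{1/2}(f)$. This is tight for $f(U)=U\Pi U^\dagger$, where $\Pi$ is a projector of any rank $1\le r\le d/2$ and $m=2r(d-r)$.

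Both theorems come from a formula for $Q_\theta$. For a positive definite $\tau$ with eigenvalues $\tau_j$, work in its eigenbasis and set
$$\|X\|_{\tau,\theta}^2=\sum_{j,k}\frac{|X_{jk}|^2}{(1-\theta)\tau_j+\theta\tau_k}.$$
For $\theta=1/2$ this is the symmetric logarithmic derivative (SLD) metric. For $\theta=0$ it is the right logarithmic derivative (RLD) metric $\operatorname{tr}(X\tau^{-1}X)$. Define the real symmetric matrix $G_{\tau,\theta}$ by $x^TG_{\tau,\theta}x=\|A(x)\|_{\tau,\theta}^2$, and let
$$T_\theta(A)=\inf_{\tau\succ0,\ \operatorname{tr}\tau=1}\operatorname{tr}\sqrt{G_{\tau,\theta}} .$$

**Theorem 1.4.** For every $f$ and $\theta$,
$$c\,\sup_UT_\theta(A^U)\le Q_\theta(f)\le C\sqrt{\log\frac{2}{\theta+1/d}}\ \sup_UT_\theta(A^U).$$

Thus the formula is accurate up to a constant for $\theta=1/2$, and up to $O(\sqrt{\log d})$ in general. For features of the prepared state, the logarithm disappears at $\theta=0$ as well.

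**Theorem 1.5.** Let $f(U)=F(U|d\rangle)$, and let $s_1,s_2,\dots$ be the singular values of the Jacobian of $F$ in the Fubini–Study metric. Then, with maxima taken over all pure states,
$$Q_{1/2}(f)=\Theta\Big(\max\sum_as_a\Big),\qquad Q_0(f)=\Theta\Big(\max\Big(\sum_as_a^{2/3}\Big)^{3/2}\Big).$$
For the state itself, $f(U)=U|d\rangle\langle d|U^\dagger/\sqrt2$, we have $Q_{1/2}(f)=j_{d-2,1}$, the first positive zero of the Bessel function $J_{d-2}$, and
$$\frac{Q_\theta(f)}{Q_{1/2}(f)}=\begin{cases}\dfrac{\sqrt{d-1}}{1+(d-2)\theta},&\theta\le1/d,\\[3mm] \dfrac1{2\sqrt{\theta(1-\theta)}},&\theta\ge1/d.\end{cases}$$

The last ratio is $\Theta((\theta+1/d)^{-1/2})$, so state estimation attains the bound of Theorem 1.2 for every $\theta$. The dependence on $m$ in that theorem is also tight.

**Corollary 1.6.** For $m<d$, the outcome probabilities $f(U)=(|U_{1d}|^2,\dots,|U_{md}|^2)$ satisfy $Q_{1/2}(f)=\Theta(\sqrt m)$ and $Q_0(f)=\Theta(m)$.

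*Proof.* With $p=f(U)$, the $s_a^2$ are the eigenvalues of $4(\operatorname{diag}(p)-pp^T)$. Their sum is at most $4$. When every $p_a=1/(2m)$, each is at least $1/m$. Apply Theorem 1.5. ∎

### 1.2 Related work

**Estimation without inverses.** Tang and Wright [TW25] proved that amplitude estimation needs inverses in high dimension. Escudero Gutiérrez, Lee and Zur [ELZ26] strengthened the lower bound to $\Omega(\min\{1/\varepsilon^2,\sqrt d/\varepsilon\})$. Further separations are known for Hamiltonian testing [ACC+26], state distinguishing [WCC26] and PAC learning [IYM26]. Inverse-free shadow estimation of unitaries is studied in [HLS+26]. We know of no earlier bound that applies to every feature map and improves on simulating each query.

**Multiparameter metrology.** Reducing Heisenberg-limited estimation to a particle in a box is an established method [IH09, GD22], and band-limited priors were used for lower bounds in [GDWB20]. Our Lemma 3.2 is an instance of this method. We prove it because we need inverse queries and an explicit rate. Our contribution is to evaluate and compare the resulting eigenvalues.

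The cube-root rule for dividing queries among separately estimated parameters appears in [GD22]. Theorem 1.5 shows that it is optimal, up to a constant, for all features of a state when inverses are forbidden. A single function of many parameters is treated in [AMB+26, HYJS26]. The Bessel zero for $d=2$ appears in [BBB+01], and the metrics between SLD and RLD appear in [Yam21].

### 1.3 Overview of techniques

After a cheap preliminary estimate, we may assume $U=e^{iH}$ with $H$ small. Applying $U$ to a purification of $\rho$ then mainly produces the phase $e^{i\operatorname{tr}\rho H}$, and $U^\dagger$ produces the opposite phase. A protocol can therefore superpose the phases $e^{in\operatorname{tr}PH}$ over all Hermitian $P$ whose negative part fits within the inverse budget. The error is a Dirichlet eigenvalue of a slice of this set of matrices.

The upper bound in Theorem 1.2 comes from completing a square:
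$$\pm(\tau^{1/2}Z+Z^\dagger\tau^{1/2})\preceq s\tau+Z^\dagger Z/s\qquad(s>0).\tag{1}$$
The fixed term $s\tau$ is paid for by forward queries, and the varying term $Z^\dagger Z/s$ by inverse queries. Optimizing $s$ gives the geometric mean of the two budgets. One inverse query can also be traded for about $d$ forward queries, which yields $\sqrt d$. The columns of height $d-1$ in Chen's $\Gamma$-shaped tableaux make the same trade.

The harder step is to show that, with unrestricted access, this decomposition is essentially optimal. This resembles the noncommutative Khintchine inequality in the trace norm [LP91], and we adapt the truncation argument of Haagerup and Musat [HM07]. That argument needs fourth moments, which independence normally provides. We obtain them by conditioning the ground state on a noisy observation, as in stochastic localization [Eld13].

### 1.4 Discussion

| Features | Number $m$ | Overhead $Q_0/Q_{1/2}$ |
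|---|---|---|
| Any one smooth feature | $1$ | $1$ |
| Outcome probabilities | $m<d$ | $\Theta(\sqrt m)$ |
| The state | $2d-2$ | $\sqrt{d-1}$ |
| The span of $r\le d/2$ columns | $2r(d-r)$ | $\Theta(\sqrt{d/r})$ |
| The whole unitary, $U\otimes\overline U$ | $d^2-1$ | $\Theta(1)$ |

The trend suggested in [Che25] holds from the whole unitary down to the state, and then reverses. This is consistent with [TW25, ELZ26], because an amplitude $\sqrt p$ is not smooth at $p=0$.

Our results concern high precision and Euclidean mean squared error. We have not optimized the polynomial threshold in Lemma 3.2. Other norms, nonsmooth features and low precision are outside their scope.

## 2 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms of matrices, and $\langle X,Y\rangle=\operatorname{tr}X^\dagger Y$. A Hermitian $P$ has positive and negative parts $P_\pm\succeq0$. The function $\operatorname{tr}P_-=\min\{\operatorname{tr}\sigma:\sigma\succeq0,\ P+\sigma\succeq0\}$ is convex. We abbreviate $\bar\theta=\theta+1/d$.

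### 2.1 Dirichlet eigenvalues

For a compact convex $\Omega\subset\mathbb R^m$, let $\lambda(\Omega)$ be the infimum of $\int|\nabla\psi|^2$ over $L^2$-normalized $\psi\in H^1(\mathbb R^m)$ vanishing outside $\Omega$. It is infinite if $\Omega$ has empty interior. It decreases as $\Omega$ grows, and $\lambda(t\Omega)=\lambda(\Omega)/t^2$. A box with half-widths $r_a$ has $\lambda=\frac{\pi^2}4\sum_ar_a^{-2}$, and the unit ball has $\lambda=j_{m/2-1,1}^2$.

**Fact 2.1.** Let $\Omega,\Omega'$ be convex bodies.

1. [BL76] The ground state of $\Omega$ is log-concave. Also $\lambda((1-t)\Omega+t\Omega')\le(1-t)\lambda(\Omega)+t\lambda(\Omega')$ for $t\in[0,1]$.
2. [Lie83] There is a vector $z$ with $\lambda(\Omega\cap(z+\Omega'))\le\lambda(\Omega)+\lambda(\Omega')$.
3. If $\Omega=\{x:x^TGx\le1\}$, then $\frac12\operatorname{tr}\sqrt G\le\sqrt{\lambda(\Omega)}\le\frac\pi2\operatorname{tr}\sqrt G$.
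4. If $\Omega=-\Omega$ and $\Pr[g\in\Omega]\ge1/2$ for $g\sim\mathcal N(0,\Sigma)$, then $\lambda(\Omega)\le50\operatorname{tr}\Sigma^{-1}$.

Parts 3 and 4 are proved in Section 5.1.

### 2.2 Concentration

**Fact 2.2** [BL76]**.** If $\xi$ has density $e^{-|x|^2/2}$ times a log-concave function, then $\operatorname{Var}h(\xi)\le\mathbf E|\nabla h(\xi)|^2$ for smooth $h$.

**Fact 2.3** [BBvH23]**.** Let $X$ be a centered Gaussian Hermitian $d\times d$ matrix. Suppose $\|\mathbf EX^2\|\le1$, and $\mathbf E|\langle M,X\rangle|^2\le v^2$ whenever $\|M\|_2=1$. Then $\mathbf E\|X\|\le2+Cv^{1/2}(\log d)^{3/4}$.

## 3 Estimation protocol

### 3.1 Slices

Define the convex body
$$K_\theta=\{P=P^\dagger:\operatorname{tr}P_+\le1-\theta,\ \operatorname{tr}P_-\le\theta\}.$$
Equivalently, it consists of the differences $P_1-P_2$ of positive semidefinite matrices with $\operatorname{tr}P_1\le1-\theta$ and $\operatorname{tr}P_2\le\theta$. For a gradient $A$, put
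$$\Omega_P=\{x\in\mathbb R^m:P+A(x)\in K_\theta\},\qquad q_\theta(A)=\inf_P\sqrt{\lambda(\Omega_P)}.$$
If $m=0$, we set $q_\theta=T_\theta=0$.

**Fact 3.1.**

1. $q_{1/2}(A)^2=\lambda(\{x:\|A(x)\|_1\le1\})\le q_\theta(A)^2$.
2. Suppose a compact group of unitaries $W$ satisfies $WA(x)W^\dagger=A(O_Wx)$ with $O_W$ orthogonal. Then $P$ may be taken to commute with the group.

*Proof.* By Fact 2.1(1), the eigenvalue of a slice of any convex body is a convex function of $P$. Averaging $P$ over the group gives part 2. Averaging $P$ with $-P$ shows that the central slice of the trace-norm unit ball is its best slice. That ball contains every $K_\theta$. Its central slice equals that of $K_{1/2}$, because $A(x)$ is traceless. ∎

### 3.2 Probe state

Fix $P$, a normalized $\psi$ supported on $\Omega_P$, and a real number $n'>0$. Let $N=\lceil(1-\theta)n'\rceil$ and $L=\lceil\theta n'\rceil$. For $x\in\Omega_P$, define density matrices $\rho_\pm(x)$ by
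$$N\rho_+(x)=n'(P+A(x))_++c_+(x)I,\qquad L\rho_-(x)=n'(P+A(x))_-+c_-(x)I,$$
where the scalars $c_\pm(x)\ge0$ make the traces equal to one. If $L=0$, omit $\rho_-$. Since $A(x)$ is traceless,
$$N\rho_+(x)-L\rho_-(x)=n'A(x)+(\text{a matrix independent of }x).\tag{2}$$
Let $|\rho\rangle=\sum_j\sqrt\rho\,|j\rangle\otimes|j\rangle$, and let $\mathcal V$ be the isometry
$$|x\rangle\mapsto|x\rangle\,|\rho_+(x)\rangle^{\otimes N}|\rho_-(x)\rangle^{\otimes L}.$$
The probe state is $\mathcal V\psi$.

### 3.3 The protocol

Let $\ell=\max_U\|df_U\|$, where $H$ is measured in the Hilbert–Schmidt norm. By Taylor's theorem and compactness, there is $\kappa$ such that
$$|f(Ue^{iH})-f(U)-df_U(H)|\le\kappa\|H\|_2^2\quad\text{for all }U,H.\tag{3}$$
Fix $\alpha\in(0,1)$, and put $\delta=n^{-9/10}$ and $n'=(1-\alpha/4)n$.

**Protocol 1.**

1. Find $V$ in a fixed finite net such that, with probability at least $1-n^{-3}$, we have $U=e^{i\varphi}Ve^{iH}$ with $\|H\|_2\le\delta$.
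2. For $A=A^V$, choose $P$ and $\psi$ with $(\int|\nabla\psi|^2)^{1/2}\le(1+\alpha/4)q_\theta(A)$. Prepare $\mathcal V\psi$.
3. Apply $V^\dagger U$ to the first half of each $|\rho_+\rangle$, and $U^\dagger V$ to the first half of each $|\rho_-\rangle$.
4. Measure whether the state is in the range of $\mathcal V$. If so, apply $\mathcal V^\dagger$ and measure in the Fourier basis to obtain $y\in\mathbb R^m$. Otherwise set $y=0$.
5. Let $\widehat h$ be the point of the centered ball of radius $\ell\delta$ nearest to $y/n'$. Return $f(V)+\sum_a\widehat h_ae_a$.

**Lemma 3.2.** $Q_\theta(f)=\sup_Uq_\theta(A^U)$. More precisely, $n\cdot\mathrm{err}_{n,\theta}(f)$ lies between $1-\alpha$ and $1+\alpha$ times this supremum whenever $n\ge(d(1+\kappa/\ell)/\alpha)^C$.

The proof is in Section 5.2. It remains to bound $q_\theta(A)$ for a fixed gradient $A$.

## 4 Bounding the error

### 4.1 Constructing large slices

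**Definition 4.1.** A random Hermitian matrix $X$ has *cost at most $\omega$* if there is a deterministic $R\succeq0$ with $\operatorname{tr}R\le\omega$ such that the following holds with probability at least $3/4$: there is $\sigma\succeq0$ with $\pm X\preceq R+\sigma$ and $\operatorname{tr}\sigma\le\omega\bar\theta$.

**Lemma 4.2.** Let $g\sim\mathcal N(0,\Sigma)$. If $A(g)$ is a sum of at most two matrices of cost at most $\omega$, then $q_\theta(A)\le C\omega\sqrt{\operatorname{tr}\Sigma^{-1}}$.

*Proof.* Let $R$ be the sum of the deterministic parts. The symmetric convex set
$$\Omega=\{x:\operatorname{tr}(R\pm A(x))_-\le2\omega\bar\theta\text{ for both signs}\}$$
contains $g$ with probability at least $1/2$. Hence $\lambda(\Omega)\le50\operatorname{tr}\Sigma^{-1}$.

Put $P=R/(10\omega)+I/(5d)$. For $x\in\Omega$, split $(R+A(x))_-/(10\omega)$ into proportional parts $\sigma_1+\sigma_2$ with $\operatorname{tr}\sigma_1\le\theta/5$ and $\operatorname{tr}\sigma_2\le1/(5d)$. Then $\sigma_2\preceq I/(5d)$, so
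$$P+A(x)/(10\omega)+\sigma_1\succeq0.$$
This matrix has trace at most $2/5+\theta/5\le1-\theta$. Therefore $\Omega/(10\omega)\subset\Omega_P$. ∎

The next lemma is proved in Section 5.3.

**Lemma 4.3.** Let $\tau$ be a fixed positive definite density matrix.

1. $\tau^{1/2}Z+Z^\dagger\tau^{1/2}$ has cost at most $2(\mathbf E\|Z\|_2^2/\bar\theta)^{1/2}$.
2. A centered Gaussian Hermitian $X$ has cost at most $C(\log(2/\bar\theta)\,\mathbf E\operatorname{tr}X\tau^{-1}X)^{1/2}$.
3. If $Y$ is a centered Gaussian matrix whose range lies in a fixed subspace of dimension $k\le\sqrt d$, then $Y+Y^\dagger$ has cost at most $C(d\,\mathbf E\|Y\|_2^2)^{1/2}$.
4. If $A_1,\dots,A_m$ are orthonormal, $m\ge d\log^3d$, and $g$ is standard Gaussian, then $A(g)$ has cost at most $C\sqrt{md}$.

We also use the slice that corresponds to estimating the features separately.

**Lemma 4.4.** $q_\theta(A)\le\frac{\pi}{2(1-\theta)}\big(\sum_a\|A_a\|_1^{2/3}\big)^{3/2}$.

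*Proof.* Choose $r_a\propto\|A_a\|_1^{-1/3}$ with $\sum_ar_a\|A_a\|_1=1-\theta$. For $P=\sum_ar_a|A_a|$, the slice $\Omega_P$ contains the box with half-widths $r_a$. ∎

### 4.2 Proofs of the general bounds

The main lower bound is the following lemma, proved in Section 5.4.

**Lemma 4.5.** $T_\theta(A)\le Cq_\theta(A)$.

By Lemma 3.2, it suffices to prove each theorem for a fixed gradient. Given $G=G_{\tau,\theta'}$, we repeatedly use
$$T=\operatorname{tr}\sqrt G,\qquad\Sigma=G^{-1/2}/T,\qquad X=A(g),\quad g\sim\mathcal N(0,\Sigma).\tag{4}$$
These choices give $\operatorname{tr}\Sigma^{-1}=T^2$ and $\mathbf E\|X\|_{\tau,\theta'}^2=1$.

*Proof of Theorem 1.4.* The lower bound is Lemma 4.5. For the upper bound, use (4) with $\theta'=\theta$. Write $X=X'+X''$, where $X'$ keeps the entries with $\min(\tau_j,\tau_k)\ge\theta\max(\tau_j,\tau_k)$.

On those entries, $(1-\theta)\tau_j+\theta\tau_k\le2\tau_j$. Thus $\mathbf E\operatorname{tr}X'\tau^{-1}X'\le2$, and Lemma 4.3(2) bounds the cost of $X'$ by $C\sqrt{\log(2/\bar\theta)}$.

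Next, set $Z_{kj}=X_{kj}/\sqrt{\tau_k}$ when $\tau_j<\theta\tau_k$, and $Z_{kj}=0$ otherwise. Then $X''=\tau^{1/2}Z+Z^\dagger\tau^{1/2}$. On these pairs, $(1-\theta)\tau_j+\theta\tau_k\le2\theta\tau_k$, so $\mathbf E\|Z\|_2^2\le2\theta$. By Lemma 4.3(1), $X''$ has cost at most $3$. Apply Lemma 4.2 and take the infimum over $\tau$. ∎

*Proof of Theorem 1.2.* The first inequality is Fact 3.1(1). For the second, observe that every Hermitian $X$ satisfies
$$X=\tau^{1/2}Z+Z^\dagger\tau^{1/2},\qquad Z_{jk}=\frac{\sqrt{\tau_j}\,X_{jk}}{\tau_j+\tau_k},\qquad\|Z\|_2=\tfrac12\|X\|_{\tau,1/2}.\tag{5}$$
Use (4) with $\theta'=1/2$. Lemmas 4.3(1) and 4.2 give $q_\theta(A)\le CT/\sqrt{\bar\theta}$.

Alternatively, choose the basis $e_a$ to diagonalize $G$, with eigenvalues $\gamma_a$. Equation (5) and Hölder's inequality give $\|A_a\|_1\le\sqrt{\gamma_a}$. By Lemma 4.4,
$$q_\theta(A)\le\pi\Big(\sum_a\gamma_a^{1/3}\Big)^{3/2}\le\pi\sqrt m\,T.$$
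Take the better bound, minimize over $\tau$, and use $T_{1/2}(A)\le Cq_{1/2}(A)$.

If $m=1$, Fact 3.1(1) and Lemma 4.4 give $\frac\pi2\|A_1\|_1=q_{1/2}(A)\le q_0(A)\le\frac\pi2\|A_1\|_1$. ∎

*Proof of Theorem 1.3.* Take $\theta=0$, and rescale so that the $A_a$ are orthonormal. Use (4) with $\theta'=1/2$. The matrix $G$ is a compression of an operator with eigenvalues $2/(\tau_j+\tau_k)$. Hence
$$\operatorname{tr}G^{-1}\le\sum_{j,k}\frac{\tau_j+\tau_k}2=d,\qquad T\ge\frac{m^{3/2}}{\sqrt d},$$
where the second bound follows from the first by Hölder's inequality. By Lemma 4.5, it suffices to show $q_0(A)\le C(d/\sqrt m)T$.

If $m\ge d\log^3d$, Lemmas 4.3(4) and 4.2 give $q_0(A)\le Cm\sqrt d$, which is enough.

Suppose $m<d\log^3d$. The matrix $X$ in (4) satisfies
$$\mathbf E\|X\|_2^2=\operatorname{tr}G^{-1/2}/T\le\sqrt{md}/T\le d/m.$$
Let $E$ project onto the top $k=\lfloor\sqrt d\rfloor$ eigenvectors of $\tau$, and write
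$$X=(Y+Y^\dagger)+E^\perp XE^\perp,\qquad Y=EX(I-E/2).$$
By Lemma 4.3(3), the first term has cost at most $Cd/\sqrt m$. The remaining eigenvalues of $\tau$ are at most $1/k$, so $\mathbf E\|E^\perp XE^\perp\|_2^2\le1/k$. Lemma 4.3(2), applied with the density matrix $I/d$, bounds the cost of the second term by $C\sqrt{d\log(2d)/k}$. This is $O(d/\sqrt m)$, because $\log^4(2d)=O(k)$. Lemma 4.2 finishes the upper bound.

For $f(U)=U\Pi U^\dagger$, the gradient is, up to scale, $A(x)=x+x^\dagger$ with $x=\Pi x\Pi^\perp$. By Fact 3.1(2), we may take $P=a\Pi+b\Pi^\perp$. A nonempty slice of $K_0$ requires $a,b\ge0$ and $ra+(d-r)b\le1$. On that slice,
$$\|x\|\le\sqrt{ab}\le\frac1{2\sqrt{r(d-r)}},\qquad\text{so}\qquad\|A(x)\|_1\le\sqrt{\frac r{d-r}}.$$
Fact 3.1(1) now gives $q_0\ge\sqrt{(d-r)/r}\;q_{1/2}$, and $\sqrt{(d-r)/r}\ge d/\sqrt{2m}$. ∎

### 4.3 Features of the prepared state

*Proof of Theorem 1.5.* A singular value decomposition gives
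$$A_a=\tfrac{s_a}2\big(|v_a\rangle\langle d|+|d\rangle\langle v_a|\big),$$
where the $v_a\perp|d\rangle$ are orthonormal for the real inner product. Put $S=\operatorname{diag}(s_a)$. Then $\|A(x)\|_1=|Sx|$, so Facts 3.1(1) and 2.1(3) give $q_{1/2}=\Theta(\sum_as_a)$.

Lemma 4.4 gives the upper bound on $q_0$. For the lower bound, let $M_{ab}=\operatorname{Re}\langle v_a|\tau^{-1}|v_b\rangle$. Expanding $A(x)^2$ shows that $G_{\tau,0}\succeq SMS/4$. Moreover $\operatorname{tr}M^{-1}\le2$, since $M$ is a compression of $\tau^{-1}$ viewed as a real operator. Hölder's inequality for Schatten quasi-norms gives
$$\Big(\sum_as_a^{2/3}\Big)^{3/2}\le\|M^{-1/2}\|_2\,\|M^{1/2}S\|_1\le2\sqrt2\,\operatorname{tr}\sqrt{G_{\tau,0}}.$$
Now apply Lemma 4.5.

For the state itself, $m=2d-2$ and every $s_a=1$. By Fact 3.1(2), take $P=a|d\rangle\langle d|+b(I-|d\rangle\langle d|)$, so that the slice is a ball. The eigenvalues of $P+A(x)$ are $b$, with multiplicity $d-2$, and two numbers $\mu_+\ge b\ge\mu_-$ with
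$$(\mu_+-b)(b-\mu_-)=|x|^2/4.$$
For $b\ge0$, membership in $K_\theta$ implies
$$|x|^2/4\le(1-\theta-(d-1)b)(\theta+b).$$
Equality is attained by choosing $a$ so that $\mu_-=-\theta$ and $\mu_+=1-\theta-(d-2)b$. For $b<0$, the corresponding bound is $(1-\theta+|b|)(\theta-(d-1)|b|)\le\theta(1-\theta)$, which is no better than $b=0$.

The best choice is therefore $b=\max\{0,(1-d\theta)/(2d-2)\}$. The radius is $(1+(d-2)\theta)/\sqrt{d-1}$ for $\theta\le1/d$, and $2\sqrt{\theta(1-\theta)}$ otherwise. Finally, $q_\theta$ is $j_{d-2,1}$ divided by this radius. ∎

## 5 Deferred lemmas and proofs

### 5.1 Some facts

*Proof of Fact 2.1(3).* Diagonalize $G$, with eigenvalues $\gamma_a$. The uncertainty principle gives $\|\partial_a\psi\|_{L^2}\|x_a\psi\|_{L^2}\ge1/2$. Multiply by $\sqrt{\gamma_a}$, sum, and apply Cauchy–Schwarz to get the lower bound. For the upper bound, use the inscribed box with $r_a^{-2}=\sqrt{\gamma_a}\operatorname{tr}\sqrt G$. ∎

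*Proof of Fact 2.1(4).* The body $\Sigma^{-1/2}\Omega$ contains the ball of radius $1/2$. Otherwise it would lie in a slab of standard Gaussian measure less than $1/2$. Hence the gauge $\nu$ of $\Omega$ is $2\|\Sigma^{-1/2}\|$-Lipschitz.

Let $\psi$ be the square root of the density of $g$, multiplied by $\min\{1,(2-\nu)_+\}$. It vanishes outside $2\Omega$ and satisfies
$$\int\psi^2\ge\tfrac12,\qquad\Big(\int|\nabla\psi|^2\Big)^{1/2}\le\tfrac12\sqrt{\operatorname{tr}\Sigma^{-1}}+2\|\Sigma^{-1/2}\|\le\tfrac52\sqrt{\operatorname{tr}\Sigma^{-1}}.$$
Thus $\lambda(\Omega)=4\lambda(2\Omega)\le50\operatorname{tr}\Sigma^{-1}$. ∎

### 5.2 Proof of Lemma 3.2

Write $Q=\sup_Uq_\theta(A^U)$, which is finite by Lemma 4.4. Every slice lies in a translate of $\{x:\|A(x)\|_2\le1\}$. Hence $Q\ge\ell/2$ by Fact 2.1(3). For Hermitian $H$, put $h(H)=(\operatorname{tr}A_aH)_a$.

**Upper bound.** The algorithm of [HKOT23] estimates a unitary up to phase, to operator-norm error $\epsilon$ and with failure probability $\eta$, using $O(d^2\epsilon^{-1}\log(1/\eta))$ forward queries. Step 1 therefore uses $O(d^{5/2}n^{9/10}\log n)$ queries. For $n$ as in the lemma, this is at most $\alpha n/8-1$, so Protocol 1 respects both budgets.

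Suppose Step 1 succeeds. Compare the state after Step 3 with the ideal state $\mathcal V(e^{in'\langle x,h(H)\rangle}\psi)$. By (2), their overlap is, up to a phase, the $|\psi|^2$-average of a product of $N+L$ factors of the form
$$\operatorname{tr}\big(\rho\,e^{\pm i(H-\operatorname{tr}\rho H)}\big).$$
Each factor has modulus at most one and is within $\delta^2/2$ of one. The two states are therefore within trace distance $\delta\sqrt{n+2}$.

In the ideal state, Plancherel's theorem gives $\mathbf E|y-n'h(H)|^2=\int|\nabla\psi|^2$. Since $|h(H)|\le\ell\delta$, Step 5 gives
$$\mathbf E|\widehat h-h(H)|^2\le(1+\alpha/4)^2Q^2/n'^2+4\ell^2\delta^3\sqrt{n+2}.$$
If Step 1 fails, the error is $O(\sqrt d\,\ell)$. Together with (3), this yields
$$\mathrm{err}_{n,\theta}(f)\le(1+2\alpha/3)Q/n+O\big(\ell n^{-11/10}+\kappa n^{-9/5}+\sqrt d\,\ell n^{-3/2}\big),$$
which is at most $(1+\alpha)Q/n$.

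**Lower bound.** Fix $U_0$, let $A=A^{U_0}$, and purify the protocol. Its final state $\phi(U)$ is polynomial in the entries of $U$ and $\overline U$, so these states span a finite-dimensional space. The output law can therefore be written as
$$\sum_j|\langle v_j(y),\phi(U)\rangle|^2\,\mu(dy)$$
for a finite measure $\mu$. Fix $j,y$, and put $u(H)=\langle v_j(y),\phi(U_0e^{iH})\rangle$.

Writing inverse queries as $e^{-iH}U_0^\dagger$ extends $u$ to an entire function. For Hermitian $H,Y$ we have $\|e^{iH+Y}\|\le e^{\lambda_{\max}(Y)}$. Multiplying these bounds over all queries gives
$$|u(H-iY)|\le\|v_j(y)\|\exp\Big(n\max_{P\in K_\theta}\operatorname{tr}PY+2\|Y\|_2\Big).$$
The last term accounts for rounding the budgets. By the Paley–Wiener–Schwartz theorem [Hör90, Theorem 7.3.1], the Fourier transform of $u$ is supported in $nK_\theta+2\mathbb B$, where $\mathbb B$ is the Hilbert–Schmidt unit ball.

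Put $\eta=\alpha/(32d)$. Choose a normalized Schwartz function $w$ with Fourier support in $\eta n\mathbb B$ and
$$\int\|H\|_2^4\,|w(H)|^2\,dH\le\big(Cd^2/(\eta n)\big)^4.$$
A product of $d^2$ one-dimensional functions of bandwidth $\eta n/d$ will do. The Fourier transform of $wu$ is smooth and supported in $n(K_\theta+2\eta\mathbb B)$. Since $K_\theta\supset(I+\mathbb B)/(4d)$, this set lies in a translate of $sK_\theta$, where $s=n(1+\alpha/4)$.

Under the Fourier transform, multiplication by $\operatorname{tr}A_aH$ becomes differentiation along $A_a$. Apply the definition of $q_\theta$ on each affine slice parallel to the span of the $A_a$, after multiplying by a linear phase. Fubini's theorem gives, for every $z\in\mathbb R^m$,
$$\int|h(H)-z|^2\,|wu|^2\,dH\ge\frac{q_\theta(A)^2}{s^2}\int|wu|^2\,dH.$$

Take $z_a=\langle e_a,y-f(U_0)\rangle$, sum over $j$, and integrate over $y$. Under the prior $|w|^2$, the linearized feature thus has root mean squared error at least $q_\theta(A)/s$. By (3) and Minkowski's inequality,
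$$\mathrm{err}_{n,\theta}(f)\ge q_\theta(A)/s-\kappa\big(Cd^2/(\eta n)\big)^2.$$
Taking the supremum over $U_0$ and using $Q\ge\ell/2$ gives $\mathrm{err}_{n,\theta}(f)\ge(1-\alpha)Q/n$. ∎

### 5.3 Proof of Lemma 4.3

**Part 1.** Use (1) with $s=2(\mathbf E\|Z\|_2^2/\bar\theta)^{1/2}$, and apply Markov's inequality to $\|Z\|_2^2$.

**Part 2.** Rescale so that $\mathbf E\operatorname{tr}X\tau^{-1}X=1$. Put $R=\tau+\mathbf EX\tau^{-1}X$, which has trace $2$, and write
$$\widetilde X=R^{-1/2}XR^{-1/2}=\sum_ag_aB_a$$
with independent standard Gaussians $g_a$. Since $R^{-1}\preceq\tau^{-1}$, we have $\sum_aB_a^2\preceq I$.

Following Buchholz [Buc01], expand $\mathbf E\widetilde X^{2p}$ by Wick's formula. Give each pair its own auxiliary register. The sum for each pairing is then a product of the contractions $\sum_aB_a\otimes|a\rangle$ and $\sum_aB_a\otimes\langle a|$. Hence $\mathbf E\widetilde X^{2p}\preceq(2p)^pI$.

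Take $p=\lceil\log(2/\bar\theta)\rceil$ and $u=\sqrt{2ep}$. Then
$$\mathbf E(|\widetilde X|-u)_+\preceq u^{1-2p}(2p)^pI\preceq\tfrac12u\bar\theta I.$$
We have $\pm X\preceq uR+\sigma$ with $\sigma=R^{1/2}(|\widetilde X|-u)_+R^{1/2}$, and $\mathbf E\operatorname{tr}\sigma\le u\bar\theta$. By Markov's inequality, the cost is at most $4u$.

**Part 3.** Using the pseudoinverse of $R_1$, define
$$R_1=\mathbf EYY^\dagger,\qquad M=R_1^{-1/2}Y,\qquad R_2=I+\tfrac dk\,\mathbf EM^\dagger M,\qquad\widetilde M=MR_2^{-1/2}.$$
Then $\operatorname{tr}R_2\le2d$, $\mathbf E\widetilde M\widetilde M^\dagger\preceq I$, and $\mathbf E\widetilde M^\dagger\widetilde M\preceq(k/d)I$.

For a unit vector $v$, the variable $\|\widetilde M^\dagger v\|$ thus has mean at most one. It is a $\sqrt{k/d}$-Lipschitz function of the underlying standard Gaussian vector. Apply Gaussian concentration on a $1/2$-net, of size at most $5^{2k}$, of the unit sphere of the fixed subspace. Since $k\le\sqrt d$, we get $\|\widetilde M\|\le9$ with probability at least $3/4$.

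On that event, $Y=R_1^{1/2}\widetilde MR_2^{1/2}$ gives $\pm(Y+Y^\dagger)\preceq9(sR_1+R_2/s)$ for every $s>0$. Choose $s$ to minimize the trace.

**Part 4.** Put $t=\sqrt{m/d}$ and $R=tI+t^{-1}\sum_aA_a^2$, so $\operatorname{tr}R=2\sqrt{md}$. Let $\widetilde X=R^{-1/2}A(g)R^{-1/2}$. As in part 2, $\mathbf E\widetilde X^2\preceq I$. Orthonormality gives
$$\mathbf E|\langle M,\widetilde X\rangle|^2\le\|R^{-1/2}MR^{-1/2}\|_2^2\le(d/m)\|M\|_2^2.$$
Fact 2.3 yields $\mathbf E\|\widetilde X\|\le C$. Finally, $\pm A(g)\preceq\|\widetilde X\|R$, and Markov's inequality applies. ∎

### 5.4 Proof of Lemma 4.5

Fix $P$ with $\lambda(\Omega_P)<\infty$. We construct a density matrix $\bar\tau$ with $\operatorname{tr}\sqrt{G_{\bar\tau,\theta}}\le C\sqrt{\lambda(\Omega_P)}$.

**Step 1: a symmetric slice.** Apply Fact 2.1(2) to $\Omega_P$ and $-\Omega_P$, and recenter. We obtain $P'\in K_\theta$ such that
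$$\Omega=\{x:P'\pm A(x)\in K_\theta\text{ for both signs}\}$$
has $\lambda(\Omega)\le2\lambda(\Omega_P)$. Put $R=P'_+$ and $\sigma(x)=(P'+A(x))_-+(P'-A(x))_-$. For $x\in\Omega$,
$$\pm A(x)\preceq R+\sigma(x),\qquad\operatorname{tr}R\le1-\theta,\qquad\operatorname{tr}\sigma(x)\le2\theta.\tag{6}$$

**Step 2: a substitute for independent variables.** Let $\psi$ be the normalized ground state of $\Omega$. The density $\psi^2$ has Fisher information matrix $J=4\int\nabla\psi\nabla\psi^T\succ0$, with $\operatorname{tr}J=4\lambda(\Omega)$. Draw $x$ from $\psi^2$ and put $z=J^{1/2}x$. Then $z$ has a log-concave density with Fisher information $I$. Define $B(z)=A(J^{-1/2}z)=\sum_az_aB_a$.

Let $y=z+g$ for an independent standard Gaussian $g$, and let $\xi=z-\mathbf E[z\mid y]$. Conditionally on $y$, the vector $\xi$ is centered and satisfies Fact 2.2. In particular, its conditional covariance is at most $I$.

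The van Trees argument [GL95] bounds the covariance from below. If $p(z,y)$ is the joint density and $s=-\nabla_z\log p$, then $\mathbf Ess^T=2I$. Integration by parts gives $\mathbf E\xi s^T=I$. Expanding $\mathbf E(\xi-s/2)(\xi-s/2)^T\succeq0$ yields
$$\mathbf E\xi\xi^T\succeq I/2.\tag{7}$$

Put $X=B(\xi)$. Both $z$ and $\mathbf E[z\mid y]$ lie in $J^{1/2}\Omega$, so (6) gives a random $\sigma'\succeq0$ with
$$\pm X\preceq W:=2R+\sigma',\qquad\operatorname{tr}\sigma'\le4\theta,\qquad\operatorname{tr}W\le3.\tag{8}$$

**Step 3: choosing the metric.** Write $\mathcal L_\tau Z=(1-\theta)\tau Z+\theta Z\tau$, so that $\|X\|_{\tau,\theta}^2=\langle X,\mathcal L_\tau^{-1}X\rangle$. Over all $\tau\succ0$, with no trace constraint, minimize
$$\sum_a\|B_a\|_{\tau,\theta}^2+\operatorname{tr}\tau-\tfrac1d\log\det\tau.$$
The objective diverges at the boundary and at infinity, so a minimizer $\tau$ exists. With $Z_a=\mathcal L_\tau^{-1}B_a$, its stationarity condition is
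$$(1-\theta)\sum_aZ_aZ_a^\dagger+\theta\sum_aZ_a^\dagger Z_a=I-\tau^{-1}/d.\tag{9}$$
Let $\beta=\sum_a\|B_a\|_{\tau,\theta}^2$ and $t=\operatorname{tr}\tau$. Multiplying (9) by $\tau$ and taking the trace gives $t=\beta+1$.

Put $Z=\sum_a\xi_aZ_a$, so that $X=\mathcal L_\tau Z$, and let
$$b=\mathbf E\langle Z,X\rangle=\mathbf E\|X\|_{\tau,\theta}^2.$$
By (7), $b\ge\beta/2$, and hence $t\le2b+1$. We will bound $b$ by a constant.

**Step 4: fourth moments.** Suppose $\sum_aZ_aZ_a^\dagger\preceq r_1I$ and $\sum_aZ_a^\dagger Z_a\preceq r_2I$. Conditionally on $y$, we have $\mathbf EZZ^\dagger\preceq r_1I$ and $\mathbf EZ^\dagger Z\preceq r_2I$. For a unit vector $v$, apply Fact 2.2 to the coordinates of $ZZ^\dagger v$:
$$\mathbf E\|ZZ^\dagger v\|^2\le r_1^2+2\,\mathbf E\sum_a\|Z_aZ^\dagger v\|^2+2\,\mathbf E\sum_a\|ZZ_a^\dagger v\|^2\le r_1^2+4r_1r_2.$$
The same argument applies to $Z^\dagger Z$, with $r_1$ and $r_2$ exchanged. By (9), we can take $r_1=2$ and, if $\theta>0$, $r_2=1/\theta$. Averaging over $y$ gives
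$$\mathbf EZZ^\dagger\preceq2I,\qquad\mathbf E(ZZ^\dagger)^2\preceq\frac{10}\theta I,\qquad\mathbf E(Z^\dagger Z)^2\preceq\frac5{\theta^2}I.\tag{10}$$
The first bound also holds for $\theta=0$.

**Step 5: truncation.** Write $Z=Z'+Z''$, where $Z'$ keeps the singular values at most $\sqrt{120/\theta}$. For $\theta=0$, take $Z'=Z$; in that case $\sigma'=0$.

By (8), $X=W^{1/2}DW^{1/2}$ for some contraction $D$. Therefore
$$|\langle Z',X\rangle|^2\le\operatorname{tr}W\cdot\operatorname{tr}(WZ'Z'^\dagger)\le3\big(2\operatorname{tr}(RZZ^\dagger)+480\big).$$
Since $R$ is deterministic, (10) gives $\mathbf E|\langle Z',X\rangle|\le\sqrt{3\cdot484}<39$.

For the remainder,
$$Z''Z''^\dagger\preceq\frac\theta{120}(ZZ^\dagger)^2,\qquad Z''^\dagger Z''\preceq\frac\theta{120}(Z^\dagger Z)^2.$$
Thus (10) gives $\mathbf E\langle Z'',\mathcal L_\tau Z''\rangle\le15t/120=t/8$. By Cauchy–Schwarz and $t\le2b+1$,
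$$\mathbf E|\langle Z'',X\rangle|\le\sqrt{tb/8}\le b/2+1/8.$$
Adding the two estimates yields $b\le39+b/2+1/8$. Hence $\beta\le t\le160$.

**Step 6: returning to $A$.** Let $\Gamma$ be the matrix of the quadratic form $z\mapsto\|B(z)\|_{\tau,\theta}^2$, so that $\operatorname{tr}\Gamma=\beta$. For $\bar\tau=\tau/t$, we have $G_{\bar\tau,\theta}=tJ^{1/2}\Gamma J^{1/2}$. Consequently,
$$\operatorname{tr}\sqrt{G_{\bar\tau,\theta}}=\sqrt t\,\|\Gamma^{1/2}J^{1/2}\|_1\le\sqrt{t\beta\operatorname{tr}J}\le160\sqrt{8\lambda(\Omega_P)}.$$
Taking the infimum over $P$ completes the proof. ∎
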